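# Exact Cyclic Causal Discovery Under Unmeasured Confounders: How Large Must the Interventions Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbation experiments usually act on one or two variables at a time. In linear systems this is enough: single-node interventions recover the causal graph despite feedback and hidden confounding. For nonlinear systems, Sethuraman and Fekri observed exact recovery in simulations and left the necessary conditions on the targets open. We show that the answer depends sharply on the law of the confounded noise. If the noise may have any positive density, then recovering a graph on $d$ nodes requires, in the worst case, intervening on at least $d-3$ nodes at once. Recovering all causal effects requires exactly $d-1$. Both statements hold for invertible mechanisms with an arbitrarily small contraction constant. Single-node interventions fail even when the noise is additive and nearly independent. If the noise is jointly Gaussian, then under a monotonicity condition, observation and single-node interventions determine the mechanisms and every directed and bidirected edge. This positive result needs neither additivity nor faithfulness.

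## 1 Introduction

A causal model is useful because it predicts the outcome of experiments that have not been run. Gene regulatory networks illustrate the difficulty of learning one. Their mechanisms are nonlinear, they contain feedback loops, and most common causes go unmeasured. In addition, only a few genes can be perturbed in any one cell.

Existing guarantees of exact recovery exclude at least one of these features. Hyttinen, Eberhardt and Hoyer [2] allow cycles and confounders but assume linearity. They show that it suffices to have, for each ordered pair $(i,j)$, an experiment that intervenes on $i$ and leaves $j$ free. Single-node interventions meet this *pair condition*, and Gaussianity plays no role. Saengkyongam and Silva [3] allow nonlinearity and confounders, but assume a known acyclic graph and additive Gaussian noise. Jeunen et al. [4] and Kekić et al. [5] obtain related results for acyclic additive models.

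Sethuraman and Fekri [1] treat all three features together. Their method, DCCD-CONF, uses contractive invertible mechanisms and represents confounding by correlated Gaussian noise. Its guarantee stops at an interventional Markov equivalence class, as does that of a later method for non-Gaussian noise [6]. They report that observation and single-node interventions give exact recovery in simulations. They pose the necessary conditions on the targets as an open problem, and they propose other noise laws as future work.

Known lower bounds do not settle this problem. Mokhtarian et al. [7] and Xu and Zhang [8] show that large interventions are needed when the learner uses conditional independences, but a likelihood uses the whole distribution. The counterexamples in [3, 9] match whole distributions, but have discrete variables and non-invertible mechanisms. Measure-preserving transformations of the noise are a known obstacle to identification [10, 11]. Under hard interventions, however, a single pair of models must supply such a transformation for every subsystem and every intervention value.

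**Contributions.** We prove three main results.

- With unrestricted confounding, exact recovery requires interventions on almost all nodes at once. We construct two contractive models that agree under every intervention on at most $d-4$ nodes. One node has no parents in the first model and $d-1$ parents in the second. For causal effects, the required size is exactly $d-1$.
- Single-node interventions fail already for additive contractive mechanisms. Thus the linear theorem of [2] has no distribution-free nonlinear extension.
- With Gaussian confounding and a monotonicity condition, observation and single-node interventions identify the entire model, including non-additive mechanisms.

**Organization.** Section 2 defines the model. Section 3 states the results and sketches their proofs, and Section 4 discusses their limits. Complete proofs are in Appendix A.

## 2 Problem Setup

### 2.1 Structural Equations for Cyclic Causal Graphs

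Let $X=(X_1,\dots,X_d)$ solve the structural equations
$$X_j=F_j(X_{-j},Z_j),\qquad j\in[d],$$
where each $F_j(x_{-j},\cdot)$ is an increasing bijection of $\mathbb R$. Solving for the noise gives $Z=r(X)$. Following [1], we call $r$ the *forward map*, and we write $J$ for its Jacobian.

A *model* is a pair $M=(r,p)$, where $p$ is the density of $Z$ and is positive on all of $\mathbb R^d$. Its directed mixed graph has an edge $i\to j$, for $i\ne j$, when $r_j$ depends on $x_i$. It has an edge $i\leftrightarrow j$ when $Z_i$ and $Z_j$ are dependent.

A model is *$L$-contractive* if $r-\mathrm{id}$ is $L$-Lipschitz with $L<1$. It is *additive* if $F_j=f_j(X_{-j})+Z_j$ for every $j$. DCCD-CONF uses $r=(\mathrm{id}+g_z)^{-1}\circ(\mathrm{id}+g_x)$ with contractive $g_x$ and $g_z$. Additive contractive mechanisms are the case $g_z=0$.

### 2.2 Interventions

A hard intervention on $I\subseteq[d]$ sets $X_I=x_I$ and keeps the equations of the *free* nodes $U=[d]\setminus I$. The case $I=\emptyset$ is passive observation. All models below satisfy the following condition, which contractivity implies.

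**Assumption 1 (Interventional invertibility).** The map $r$ is Lipschitz. For every $U$ and $x_I$, the map $x_U\mapsto r_U(x)$ is a bi-Lipschitz bijection of $\mathbb R^U$.

The free nodes then have density
$$q_U(x)=p_U(r_U(x))\,|\det J_{UU}(x)|,\tag{1}$$
where $p_U$ is the marginal of $p$.

Two models *agree on $I$* if they give $X_U$ the same law for every value $x_I$. They then also agree when $x_I$ is randomized in any way. A family $\mathcal I$ of target sets *identifies all effects* in a class if any two models of the class that agree on $\mathcal I$ agree on every $I\subseteq[d]$.

## 3 Exact Recovery from Interventions

The table summarizes how many nodes must be intervened on at once to identify all effects.

| Mechanisms | Graph | Noise law | Nodes at once |
|---|---|---|---|
| linear | cyclic | unrestricted | 1, by [2] |
| nonlinear | acyclic | unrestricted | 1 (Proposition 5) |
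| nonlinear | cyclic | Gaussian | 1, under the conditions of Theorem 7 |
| nonlinear | cyclic | unrestricted | $d-1$ (Corollary 3) |

### 3.1 General confounding

Our main result shows that small interventions cannot resolve the last case, however many of them are performed.

**Theorem 2.** Let $L\in(0,1)$.

(a) For every $d\ge5$, there are $L$-contractive models $M^+$ and $M^-$ with the same noise density that agree on every $I$ with $|I|\le d-4$. Node $d$ has no parents in $M^-$, and has all other nodes as parents in $M^+$.

(b) For every $d\ge2$, there are two $L$-contractive models with the same noise density that agree on $I$ if and only if $|I|\ne d-1$.

*Proof (Sketch).* We use two forward maps of the form $\mathrm{id}\pm\tau$, in suitable coordinates. Near almost every point, $\tau$ depends on at most two free variables, so the determinant in (1) is the same for both signs. When at least two variables of the feedback system are free, both maps also preserve a fixed partition into bounded cells. A noise density that is constant on cells therefore hides the sign.

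With three such variables free, one order statistic changes by the same amount in every experiment. This lets us hide the entire mechanism of an additional outcome node. Finally, we construct one joint density with all the required marginals. See Appendices A.1 and A.2. ∎

In part (a), the graph of $M^-$ is a proper subgraph of that of $M^+$. If $M^+$ generates the data, the wrong graph attains the same likelihood with $d-1$ fewer edges, so a sparsity penalty prefers it. Choosing the small experiments adaptively does not help.

Part (b) gives a necessary condition on arbitrary families of targets.

**Corollary 3.** Suppose that $\mathcal I$ identifies all effects among $L$-contractive models. Then the nodes can be ordered as $j_1,\dots,j_d$ so that, for each $k<d$, some $I\in\mathcal I$ omits $j_k$ and contains all of $j_{k+1},\dots,j_d$. In particular, $\mathcal I$ contains a set of size $d-1$. Conversely, $\emptyset$ and the $d$ sets of size $d-1$ identify all effects and the graph.

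### 3.2 Additive noise

The mechanisms in Theorem 2 are not additive. The next result shows that additivity does not rescue single-node interventions, even when the confounding is very weak.

**Theorem 4.** Let $d\ge5$ and $L,\eta\in(0,1)$. There are additive $L$-contractive models $M^+$ and $M^-$ with the following properties.

1. They agree on $\emptyset$ and on every single node. They also agree on every $I$ for which $|I\setminus\{d\}|$ is odd and at most $d-4$.
2. Node $d$ has no parents in $M^-$, and has all other nodes as parents in $M^+$.
3. Both noise densities lie between $(1-\eta)\pi$ and $(1+\eta)\pi$ for one product density $\pi$.

*Proof (Sketch).* A sign change of one variable exchanges the two forward maps. A symmetric observational density therefore gives both models the same noise marginals in each of the relevant experiments. We make these marginals invariant under both maps by solving a linear equation that is close to the identity. See Appendix A.3. ∎

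Feedback is essential in both theorems. The following comparison is a control-function argument of the kind used in [12], and is proved in Appendix A.4.

**Proposition 5.** Two acyclic models that agree on $\emptyset$ and on every single node have the same graph and agree on every $I$.

### 3.3 Gaussian confounding

Call a model *regular Gaussian* if it satisfies three conditions:

- $Z\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$;
- $r$ is $C^2$, with bounded first and second derivatives;
- all principal minors of $J$ are bounded below by a positive constant.

Assumption 1 then follows from Hadamard's theorem, which says that a $C^1$ map of $\mathbb R^m$ with a uniformly bounded inverse Jacobian is a diffeomorphism. The DCCD-CONF models with $\tanh$ activations are regular Gaussian.

**Assumption 6 (Monotonicity).** There are a positive diagonal matrix $D$ and a constant $c>0$ such that
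$$v^\top D\,\Sigma^{-1}J(x)\,v\ge c|v|^2$$
for all $v\in\mathbb R^d$ and all $x$ outside some bounded set.

The assumption holds if $r-\mathrm{id}$ is a contraction in the Mahalanobis norm of the noise. It also holds for $L$-contractive models with
$$L<\frac{2\sqrt\kappa}{1+\kappa},$$
where $\kappa$ is the condition number of $\Sigma$. This follows from the Kantorovich inequality $v^\top\Sigma^{-1}v\ge\frac{2\sqrt\kappa}{1+\kappa}|\Sigma^{-1}v|\,|v|$. For example, the system $X=\tanh(W^\top X+Z)$ simulated in [1] is $\|W\|$-contractive in the coordinates $\operatorname{artanh}X_j$.

**Theorem 7.** Let $(r,\Sigma)$ and $(\tilde r,\tilde\Sigma)$ be regular Gaussian models that agree on $\emptyset$ and on every single node. Suppose that $(r,\Sigma)$ satisfies Assumption 6. Then
$$\tilde r=\Lambda r,\qquad \tilde\Sigma=\Lambda\Sigma\Lambda$$
for a positive diagonal matrix $\Lambda$. In particular, the models have the same directed edges, bidirected edges and interventional distributions.

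*Proof (Sketch).* The tails of the densities determine $\Sigma$ up to scale and show that the two inverse maps differ by a bounded function $v$. The ratio of the $i$-th interventional density to the observational density gives an equation for $\partial_iv_i$. Systems of this shape go back to Darboux [13]. Here the coefficients are unbounded and there are no initial data. We prove $v=0$ by an energy estimate with a weight adapted to $\Sigma$. See Appendix A.5. ∎

Only the true model has to satisfy Assumption 6. By continuity, it is also enough to draw each intervention value from one distribution with full support. Up to noise scaling, the truth is then the unique regular Gaussian model at zero Kullback–Leibler divergence from the data.

## 4 Discussion

For linear cyclic models, Gaussian noise is a convenience. For nonlinear cyclic models it supplies identifying information, and neither invertibility nor weak feedback can replace it. A version of DCCD-CONF that learned an unrestricted joint noise density could not guarantee exact recovery from single-node interventions.

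The lower bounds are worst-case statements. Their mechanisms are Lipschitz but not smooth, and their noise densities have jumps, so they do not rule out positive results under stronger regularity. For the graph alone, they place the required size between $d-3$ and $d-1$. Corollary 3 gives a necessary condition on the targets, which we do not claim is sufficient. Theorem 7 uses the tails of the distributions and gives no finite-sample rate.

We leave open whether Assumption 6 can be removed, and whether single-node and two-node interventions together identify every additive contractive model.

# Appendices

Appendix A.1 builds the pair of systems behind both lower bounds. Appendices A.2 and A.3 construct their noise densities. Appendices A.4 and A.5 prove the positive results.

## A Theory

### A.1 Preliminaries: two mirrored systems

The construction combines three classical objects: the min-sum rule for parity checks [14], the area-preserving implicit midpoint rule [15], and the alcoves of the affine reflection group of type $D$ [16]. We verify directly every property that we use.

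Let $n\ge2$. There is a *core* $\mathcal C=[n]$ and an *outcome* node $o=n+1$. For $\xi\in\mathbb R$, put
$$t(\xi)=\operatorname{dist}(\xi,2\mathbb Z),\qquad \sigma(\xi)=(-1)^{\lfloor\xi\rfloor},\qquad \delta(\xi)=\max\{\operatorname{dist}(\xi,\mathbb Z)-\tfrac14,\,0\}.$$
Thus $t'=\sigma$ off the integers. Call $\xi$ *idle* if $\delta(\xi)=0$.

Let $h:\mathbb R\to(0,1]$ be smooth, with bounded derivative, and constant on each interval $[m+\frac18,m+\frac78]$, $m\in\mathbb Z$. Let $0<\varepsilon<1/(n+1)$. For $j\in\mathcal C\cup\{o\}$, define
$$\theta_j(\xi)=\prod_{l\in\mathcal C\setminus\{j\}}\sigma(\xi_l)\cdot\min_{l\in\mathcal C\setminus\{j\}}\delta(\xi_l),\qquad \tau_j(\xi)=\varepsilon\,\theta_j(\xi)\prod_{l\in\mathcal C\setminus\{j\}}h(\xi_l).$$
The function $\tau_j$ vanishes when any of its arguments is idle. Both $\sigma$ and $h$ are constant on each non-idle interval. Hence $\tau_j$ is Lipschitz, and
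$$|\partial\tau_j/\partial\xi_k|\le\varepsilon h(\xi_k)\quad\text{a.e.},\qquad k\in\mathcal C.\tag{2}$$

Let $\phi^u$ be the time-$u$ flow of $\dot\xi=h(\xi)$. The two forward maps are
$$R_j^\pm(\xi)=\phi^{\pm\tau_j(\xi)}(\xi_j)\quad(j\in\mathcal C),\qquad R_o^\pm(\xi)=\xi_o\pm\tau_o(\xi).$$
In the coordinates $y_j=\int_0^{\xi_j}1/h$ for $j\in\mathcal C$ and $y_o=\xi_o$, they become $\mathrm{id}\pm\tau$. By (2), $\tau$ is a contraction in these coordinates. So for every free set $U$, the map $R_U^\pm$ is a homeomorphism, bi-Lipschitz in $y_U$. We write $\nu$ for Lebesgue measure in the $y$ coordinates.

A non-idle core coordinate moves by less than $1/8$, so it stays in an interval on which $h$ is constant. With $H=\prod_{l\in\mathcal C}h(\xi_l)$, this gives
$$R_j^\pm(\xi)=\xi_j\pm\varepsilon H\theta_j(\xi)\qquad\text{if }\xi_j\text{ is not idle}.\tag{3}$$

Let $A\subseteq\mathcal C$ with $|A|\ge2$. The *walls* in $\mathbb R^A$ are the hyperplanes
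$$\xi_j-a\xi_k=2m,\qquad j\ne k\in A,\quad a\in\{\pm1\},\quad m\in\mathbb Z.$$
The components of their complement are the *cells*. Within a cell, $\xi_j+\xi_k$ and $\xi_j-\xi_k$ each vary by at most $2$, so every coordinate varies by at most $2$. If $|A|\ge3$, let $\Gamma_A(\xi_A)$ be the second largest of the numbers $t(\xi_j)$, $j\in A$.

**Lemma A.1.** Let $|A|\ge2$. Fix any values $\xi_{\mathcal C\setminus A}$, and regard $R_A^\pm$ as maps of $\xi_A$.

(i) The two maps have the same Jacobian determinant with respect to $\nu$, almost everywhere.

(ii) Both send every cell onto itself.

(iii) If $|A|\ge3$, then $\Gamma_A(R_A^\pm(\xi))=\Gamma_A(\xi_A)\pm\tau_o(\xi)$ off the walls.

*Proof.* (i) For almost every $\xi_A$, the distances $\operatorname{dist}(\xi_j,\mathbb Z)$, $j\in A$, are positive and distinct. Let $k,l\in A$ have the two smallest distances. Every set $\mathcal C\setminus\{j\}$ contains $k$ or $l$. So near this point, every $\tau_j$ depends on $\xi_A$ only through $\xi_k$ and $\xi_l$. In the $y$ coordinates, the Jacobian of $\tau_A$ therefore has at most two nonzero columns, and its diagonal is zero. Both determinants equal $1-\partial_k\tau_l\,\partial_l\tau_k$.

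(ii) Suppose that $\xi_j-a\xi_k=2m$. Then $\delta(\xi_j)=\delta(\xi_k)$. If this value is zero, neither coordinate moves. Otherwise $\sigma(\xi_j)=a\sigma(\xi_k)$, so $\theta_j=a\theta_k$, and (3) shows that $\xi_j-a\xi_k$ is unchanged. Thus each wall is mapped into itself.

The image of a wall is closed, because the map is a homeomorphism of $\mathbb R^A$. It is open in the wall by invariance of domain. Hence it is the whole wall, and points off the walls stay off the walls. This remains true as $\varepsilon$ is decreased continuously to $0$, so each point stays in its own cell.

(iii) We have $t(\xi_j)=t(\xi_k)$ only on a wall, so the order of these numbers is constant on each cell. Let $j$ have the second largest value. Recall that $\operatorname{dist}(\xi,\mathbb Z)=\min\{t(\xi),1-t(\xi)\}$. Since $t(\xi_j)$ is neither the largest nor the smallest value, some $k\in A\setminus\{j\}$ has $\delta(\xi_k)\le\delta(\xi_j)$. Therefore $\theta_o=\sigma(\xi_j)\theta_j$.

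If $\xi_j$ is idle, then $\theta_j=\theta_o=0$ and $\xi_j$ does not move. Otherwise (3) gives
$$t(R_j^\pm)=t(\xi_j)\pm\varepsilon H\sigma(\xi_j)\theta_j=t(\xi_j)\pm\tau_o.$$
By (ii), the index $j$ still has the second largest value at the image point. ∎

Call a function $g$ of the free coordinates *invariant* if $g\circ R_U^\pm=g$ almost everywhere, for both signs and all intervention values. Lemma A.1 gives two kinds of invariant functions:

- for $U=A$ with $|A|\ge2$, any function of the cell;
- for $U=A\cup\{o\}$ with $|A|\ge3$, any function of the cell and of $\xi_o-\Gamma_A(\xi_A)$.

**Lemma A.2.** Let $|A|\ge2$ and $U\in\{A,A\cup\{o\}\}$. If $Z_U$ has the same invariant $\nu$-density in both systems, then the free nodes have the same law in both, for every intervention value.

*Proof.* No $\tau_j$ depends on $\xi_o$, so including $o$ does not change the determinant. Both factors in (1), taken with respect to $\nu$, are then the same for the two signs. ∎

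**Removing the edges into the outcome.** Node $o$ has no children. So agreement in an experiment with $o$ free implies agreement when $o$ is also intervened on.

Now replace the outcome $X_o$ by $X_o-\tau_o$ in both systems. Whenever $o$ is free, this applies the same transformation to both sets of data, so every agreement is preserved. The last components of the forward maps become
$$r_o^+=x_o+2\tau_o,\qquad r_o^-=x_o.\tag{4}$$
Node $o$ now has every core node as a parent in the first system, and no parent in the second.

### A.2 Proof of Theorem 2 and Corollary 3

**Mechanisms.** For part (a), take $n=d-1$. Set $h=2^{-|m|}$ on $[m+\frac18,m+\frac78]$ and interpolate monotonically between these intervals. Then $\psi(\xi)=\int_0^\xi h$ maps $\mathbb R$ onto a bounded open interval $\Omega$.

Use the coordinates $x_j=\psi(\xi_j)$ for $j\in\mathcal C$, and $x_o=\xi_o$. Define $r^\pm$ to be $R^\pm$, written in these coordinates, on $\Omega^n\times\mathbb R$. Define it to be the identity elsewhere.

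We check contractivity. Extend $\tau_j$ by zero whenever one of its arguments lies outside $\Omega$. The extension is continuous because $h\to0$ at infinity. Since $dx_k=h(\xi_k)\,d\xi_k$, inequality (2) shows that it is $\varepsilon$-Lipschitz in each $x_k$.

Put $b=(h\circ\psi^{-1})^2$ on $\Omega$ and $b=0$ elsewhere. This function is bounded and Lipschitz, since $b'=2h'\circ\psi^{-1}$ on $\Omega$. Let $\hat\phi$ be the flow of $\dot x=b(x)$. Then, on all of $\mathbb R^d$,
$$r_j^\pm(x)-x_j=\int_0^{\pm\tau_j(x)}b(\hat\phi^u(x_j))\,du,\qquad j\in\mathcal C.$$
Hence $r^\pm-\mathrm{id}$ is $O(\varepsilon)$-Lipschitz, both before and after the replacement (4). For small $\varepsilon$, both models are $L$-contractive.

**Noise.** Let $\chi$ be a probability density that is positive exactly on $\mathbb R\setminus\Omega$. For each $S\subseteq\mathcal C$, we will choose a positive function $a_S(\xi_S,\xi_o)$. Let $P_S$ be the product of two measures: the one with $\nu$-density $a_S$ on $\Omega^S\times\mathbb R$, and the one with density $\prod_{l\in\mathcal C\setminus S}\chi(x_l)$.

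The measure $P=\sum_SP_S$ has a positive density on $\mathbb R^d$. Its marginal on $A\cup\{o\}$, restricted to $\Omega^A\times\mathbb R$, has $\nu$-density
$$a_A+\sum_{S\supsetneq A}\int a_S\,d\nu_{S\setminus A}.\tag{5}$$

Call a function *rapidly decreasing* if it is bounded by $Ce^{-c|\xi|^2}$ for some $C,c>0$. Since $1/h$ grows only exponentially, such functions are $\nu$-integrable, and their $\nu$-marginals are again rapidly decreasing.

We choose rapidly decreasing functions $a_A$ by downward induction on $|A|$. Suppose that $|A|\ge3$. Let $\omega_A(\xi_A)$ be the distance from the origin to the cell containing $\xi_A$, and set
$$g_A=C\exp\{-c\,\omega_A^2-c(\xi_o-\Gamma_A)^2\}.$$
This function is invariant. The difference $|\xi_A|-\omega_A$ is bounded and $0\le\Gamma_A\le1$, so $g_A$ is rapidly decreasing. For the same reasons, it strictly exceeds the sum over $S\supsetneq A$ in (5) when $c$ is small and $C$ is large. Let $a_A$ be the difference, so that (5) equals $g_A$.

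For $|A|\le2$, choose any positive rapidly decreasing $a_A$. Normalize $P$ and use it as the noise law of both models. Values on the walls form a null set and can be chosen positive.

**Agreement.** If $|I|\le d-4$, the free part $A$ of the core has at least three nodes. We may assume that $o$ is free.

If some intervened core value lies outside $\Omega$, both maps are the identity. Otherwise, both are the identity outside $\Omega^A\times\mathbb R$ and map that set onto itself. On that set, the noise density is proportional to $g_A$, and Lemma A.2 applies. The replacement (4) completes part (a).

For part (b), take $n=d$ and omit the outcome. Run the same induction for all $|A|\ge2$, with $g_A=Ce^{-c\,\omega_A^2}$. The models agree whenever at least two nodes are free, and trivially when none is.

If only $j$ is free, choose $x_{-j}$ with $\tau_j>0$. Then $X_j=\hat\phi^{\mp\tau_j}(Z_j)$. These two variables are ordered pointwise, and strictly so on the event $Z_j\in\Omega$, which has positive probability. Their laws differ. ∎

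*Proof of Corollary 3.* Let $S\subseteq[d]$ with $|S|\ge2$. Place the models of Theorem 2(b) on $S$, and make the other nodes isolated with independent noise. Only an experiment that leaves exactly one node of $S$ free can distinguish the two models. So $\mathcal I$ contains such an experiment. Apply this to $S=[d]$ to obtain $j_1$, then to $[d]\setminus\{j_1\}$ to obtain $j_2$, and continue.

For the converse, let $G_j$ be the distribution function of $Z_j$. When only $j$ is free, $X_j$ has distribution function $G_j(r_j(x))$. So two agreeing models satisfy $\tilde r_j=g_j\circ r_j$ for increasing bijections $g_j$. Observational agreement then shows that $\tilde Z$ has the law of $(g_j(Z_j))_j$. The models differ only by a relabelling of each noise variable. ∎

### A.3 Proof of Theorem 4

Take $n=d-1\ge4$ and $h\equiv1$, and write $x=\xi$. Then $R^\pm=\mathrm{id}\pm\tau$ is additive and $\nu$ is Lebesgue measure. All implied constants below depend only on $d$.

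**Symmetric densities.** Let $\pi_0(u)=\frac\varepsilon2e^{-\varepsilon|u|}$, and let $\pi$ denote its product in any dimension. Let $\mathcal B_m$ be the Banach space of functions of $m$ core coordinates and $x_o$ that are unchanged by permutations and sign changes of the core coordinates. Its norm is $\|f\|=\operatorname{ess\,sup}|f|/\pi$.

We look for a common observational density $q\in\mathcal B_n$. The noise densities $p^\pm$ are the images of $q$ under $R^\pm$, so the models agree on $\emptyset$ by construction.

Let $\iota_l$ change the sign of the core coordinate $l$. Each $\tau_j$ is odd in each of its arguments, so $\iota_l\circ R^+=R^-\circ\iota_l$. Hence
$$p^-=p^+\circ\iota_l\qquad\text{for every }l\in\mathcal C.$$
Let $A\subseteq\mathcal C$ have size $m<n$. Taking $l\notin A$ shows that $p^+$ and $p^-$ have the same marginal on $A\cup\{o\}$. Taking $l\in A$ then shows that this marginal is even in $x_l$. It is also symmetric under permutations, and does not depend on the choice of $A$.

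Denote this marginal by $T_mq\in\mathcal B_m$. The map $R^+$ moves points by $O(\varepsilon)$ and has Jacobian determinant $1+O(\varepsilon)$. Therefore the linear operator $T_m$ has norm $O(1)$, and $\|T_m\pi-\pi\|=O(\varepsilon)$.

For $m\ge3$, our target marginal is
$$g_m(x_A,x_o)=\bar\pi(x_A)\,\pi_0(x_o-\Gamma_A(x_A)),$$
where $\bar\pi$ is the average of $\pi$ over the cell of $x_A$. This is an invariant probability density in $\mathcal B_m$. Since cells have bounded diameter and $0\le\Gamma_A\le1$, we have $\|g_m-\pi\|=O(\varepsilon)$.

**Correcting a marginal.** Let $\chi$ be the probability density proportional to
$$\pi_0(u)\max\{\tfrac14-\operatorname{dist}(u,\mathbb Z),\,0\}.$$
It is even and supported on idle points. Uniformly in $\varepsilon$, it satisfies
$$\chi\le C\pi_0,\qquad |\chi(u+s)-\chi(u)|\le C|s|\,\pi_0(u)\quad(|s|\le1).\tag{6}$$

For $f\in\mathcal B_m$ and $k\le m$, let $f_k\in\mathcal B_k$ be obtained by integrating out $m-k$ core coordinates. Define
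$$E_mf(x)=\sum_{S\subseteq\mathcal C,\ |S|\le m}c_{|S|}\,f_{|S|}(x_S,x_o)\prod_{l\in\mathcal C\setminus S}\chi(x_l).$$
Here $c_m=1$ and $c_k=0$ for $k>m$. The remaining coefficients are determined recursively by
$$\sum_{a\ge0}\binom{n-m}{a}c_{k+a}=0,\qquad k=m-1,\dots,0.$$
Take the marginal of $E_mf$ on $A\cup\{o\}$, where $|A|=m$. The term indexed by a subset of $A$ of size $k<m$ has this sum as its coefficient, so it vanishes. The marginal is therefore $f$. By (6), the operator $E_m:\mathcal B_m\to\mathcal B_n$ has norm $O(1)$.

Every point with two idle core coordinates is fixed by $R^\pm$. Thus $T_mE_m=\mathrm{id}$ for $m\le n-2$.

For $m=n-1$, there are also terms with a single factor $\chi(x_l)$. On the support of such a term only $x_l$ moves, and $R^+$ replaces that factor by $\chi(x_l-\tau_l)$. By (6),
$$\|T_{n-1}E_{n-1}-\mathrm{id}\|=O(\varepsilon).$$
For small $\varepsilon$, every $T_mE_m$ therefore has an inverse of norm at most $2$.

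**The construction.** Start from $q=\pi$. For $m=n-1,n-3,\dots$, as long as $m\ge3$, replace $q$ by
$$q+E_m(T_mE_m)^{-1}(g_m-T_mq).$$
Each step changes $q$ by $O(\varepsilon)$ in norm and makes $T_mq=g_m$. The final $q$ has total mass one, and both $\|q-\pi\|$ and $\|p^\pm-\pi\|$ are $O(\varepsilon)$. For small $\varepsilon$, this gives positivity and property 3.

A later step has index at most $m-2$. It therefore changes $T_mq$ only at points with at least two idle coordinates in $A$. Both maps fix these points for every intervention value. Since the maps are bijections, a function supported on such points is invariant. The final marginal $T_mq$ is thus invariant for every $m$ used.

Lemma A.2 gives agreement whenever the number of intervened core nodes is odd and at most $n-3=d-4$. Agreement on $\{o\}$ follows from agreement on $\emptyset$. This proves property 1. The replacement (4) keeps both models additive and gives property 2. Both are $L$-contractive for small $\varepsilon$. ∎

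### A.4 Proof of Proposition 5

We use the following fact twice. If a real random variable has a positive density, then a continuous increasing function of it is determined by the law of the output.

We show by induction on $d$ that $\tilde r_j=g_j\circ r_j$ for increasing bijections $g_j$. This suffices, as in the proof of Corollary 3. The case $d=1$ is immediate.

Let $k$ have no children in the second model. The law of $X_{-k}$ under the intervention $X_k=c$ then does not depend on $c$. Suppose that $k$ has a child in the first model. Let $j$ be its first child in a topological order, and let $P$ consist of the nodes before $j$ other than $k$.

The vector $X_P$ is a bijective function of $Z_P$ that does not involve $c$. Conditioning on $X_P$ and applying the fact above shows that $F_j(x_P,c,\cdot)$ does not depend on $c$. For each pair of values of $c$, this holds for almost every $x_P$, and hence for every $x_P$ by continuity. This contradicts the edge $k\to j$.

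So $k$ has no children in either model. Delete it and apply the induction hypothesis. Then write $\tilde r_k=g(r_k;r_{-k})$, with $g$ continuous and increasing in its first argument.

Fix $i\ne k$ and intervene with $X_i=c$. Condition on $r_{-\{i,k\}}(X)=z$, which is equivalent to conditioning on $\tilde r_{-\{i,k\}}(X)$. The conditional laws of $r_k(X)$ and $\tilde r_k(X)$ do not depend on $c$. The value $r_i(X)$ is determined by $(z,c)$, and it ranges over $\mathbb R$ as $c$ varies. By the same fact and continuity, $g$ does not depend on $r_i$. This holds for every $i\ne k$, which completes the induction. ∎

### A.5 Proof of Theorem 7

We first construct the weight. It plays a role similar to the geometric test functions used for reflection problems in polyhedral domains [17].

**Lemma A.3.** Let $K\succ0$ and write $w=Kz$. There is a bounded Lipschitz function $\Phi:\mathbb R^d\to\mathbb R$ such that, for every $i$,
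$$\operatorname{sgn}(w_i)\,\partial_i\Phi(z)\ge1\quad\text{for almost every }z\text{ with }|w_i|\le1.$$

*Proof.* For each $B\subseteq[d]$, we construct a Lipschitz function $N_B$ satisfying
$$|w_B|\le N_B\le C_B|w_B|,\qquad \operatorname{sgn}(w_i)\,\partial_iN_B\ge1\ \text{ a.e., for }i\in B.\tag{7}$$
Take $N_\emptyset=0$.

We begin with an observation. Suppose that (7) holds with a common constant $C$ for a family of sets containing $\emptyset$. Put $\ell_0=0$ and $\ell_{k+1}=(C+1)(\ell_k+1)$. For $u>0$, let $A$ minimize $N_A(z)-\ell_{|A|}u$ over the family. Comparison with $\emptyset$ gives $|w_A|\le\ell_{|A|}u$. If $i\notin A$ and $|w_i|\le u$, then
$$|w_{A\cup\{i\}}|\le(\ell_{|A|}+1)u.\tag{8}$$
In that case $A\cup\{i\}$ cannot belong to the family. Its value would be at most $-(\ell_{|A|}+1)u$, which is smaller than the value of $A$.

Now let $B\ne\emptyset$, and suppose that $N_A$ exists for all $A\subsetneq B$. Put
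$$\rho_B=(w_B^\top K_{BB}^{-1}w_B)^{1/2}.$$
This function is Lipschitz and comparable to $|w_B|$. For $i\in B$, it satisfies $\partial_i\rho_B=w_i/\rho_B$ wherever $w_B\ne0$. Choose $\gamma>0$ so that $(\ell_{|B|}+1)\gamma\rho_B<|w_B|$ whenever $w_B\ne0$, and define
$$N_B=M\rho_B+\min_{A\subsetneq B}\{N_A-\ell_{|A|}\gamma\rho_B\}.$$

Let $w_B\ne0$, let $A$ be a minimizer, and let $i\in B\setminus A$. We claim that $|w_i|>\gamma\rho_B$. Otherwise (8), with $u=\gamma\rho_B$, gives $|w_{A\cup\{i\}}|<|w_B|$. Then $A\cup\{i\}$ is a proper subset of $B$, which contradicts the observation.

Almost everywhere, the gradient of the minimum is the gradient of a minimizing term. So for $i\in B$,
$$\operatorname{sgn}(w_i)\,\partial_iN_B=(M-\ell_{|A|}\gamma)\frac{|w_i|}{\rho_B}+\operatorname{sgn}(w_i)\,\partial_iN_A.$$
Take $M$ large. If $i\in A$, the first term is nonnegative and the second is at least $1$. If $i\notin A$, the first term is at least $(M-\ell_{|A|}\gamma)\gamma$ and the second is bounded. In both cases the sum is at least $1$. The two-sided bound in (7) also holds for large $M$. This completes the induction.

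Finally, define the $\ell_k$ using a constant common to all subsets, and set
$$\Phi=\min_{A\subseteq[d]}\{N_A-\ell_{|A|}\}.$$
Then $-\ell_d\le\Phi\le0$. By the observation with $u=1$, every minimizer contains each $i$ with $|w_i|\le1$. The conclusion follows from (7). ∎

*Proof of Theorem 7.* Rescale the noise in each model so that $K=\Sigma^{-1}$ and $\tilde K=\tilde\Sigma^{-1}$ have unit diagonal. This changes only the matrix $D$ in Assumption 6. Then replace $x$ by $Dx$ in both models, so that $D=I$. We show that $\tilde\Sigma=\Sigma$ and $\tilde r=r$.

**Step 1: the covariance.** Put $y=Kr(x)$ and $\tilde y=\tilde K\tilde r(x)$. The conditional density of $Z_i$ given $Z_{-i}$ is $(2\pi)^{-1/2}e^{-(Kz)_i^2/2}$. By (1) and Cramer's rule,
$$\frac{q_{[d]\setminus\{i\}}(x)}{q_{[d]}(x)}=\sqrt{2\pi}\,(J^{-1})_{ii}(x)\,e^{y_i^2/2}.$$
The densities are continuous, so for every $x$ and $i$,
$$\log(J^{-1})_{ii}+\tfrac12y_i^2=\log(\tilde J^{-1})_{ii}+\tfrac12\tilde y_i^2.\tag{9}$$
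The logarithms are bounded. Hence $|y_i|-|\tilde y_i|$ is bounded.

The map $y\mapsto\tilde y$ is a homeomorphism of $\mathbb R^d$. For large $R$, the coordinate $\tilde y_i$ has constant sign on each of the half-spaces $y_i>R$ and $y_i<-R$, and it is bounded between them. By surjectivity, the two signs are opposite. Therefore $\tilde y=Ey+O(1)$ for a diagonal matrix $E$ of signs.

Equality of the observational densities gives
$$y^\top\Sigma y-\tilde y^\top\tilde\Sigma\tilde y=O(1).$$
Comparing quadratic terms yields $\Sigma=E\tilde\Sigma E$, and so $\tilde r=Er+O(1)$. Along the positive $x_j$ axis, both $r_j$ and $\tilde r_j$ tend to $+\infty$. Thus $E=I$. We conclude that $\tilde\Sigma=\Sigma$ and that $\tilde r-r$ is bounded.

**Step 2: an equation for the difference.** Let $s=r^{-1}$, $\tilde s=\tilde r^{-1}$ and $v=\tilde s-s$. Both inverse maps have bounded first and second derivatives, and $v$ is bounded by Step 1. Put
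$$w=Kz,\qquad \zeta=K\{r(\tilde s(z))-r(s(z))\}.$$
Then $|\zeta|\le C|v|$.

Evaluate (9) at $x=\tilde s(z)$, where $\tilde y=w$ and $y=w+\zeta$. The function $\log(J^{-1})_{ii}$ is Lipschitz and $\zeta$ is bounded, so
$$\log\partial_i\tilde s_i-\log\partial_is_i=w_i\zeta_i+O(|v|).$$
Equivalently,
$$a_i\,\partial_iv_i=w_i\zeta_i+O(|v|),\qquad a_i=\int_0^1\frac{du}{(1-u)\partial_is_i+u\,\partial_i\tilde s_i}.\tag{10}$$
The functions $a_i$ are bounded above and below by positive constants and have bounded gradients.

Write $e_i=\operatorname{sgn}(w_i)$ and $\mu_i=(1+|w_i|)^{-1}$. Integrating Assumption 6 along the segment from $s(z)$ to $\tilde s(z)$ gives $\zeta\cdot v\ge c|v|^2$ for $z$ outside a bounded set. On that bounded set the $\mu_i$ are bounded below. Hence, everywhere,
$$\zeta\cdot v\ge c|v|^2-C\sum_i\mu_iv_i^2.$$

Multiply (10) by $2e_i\mu_iv_i$ and sum over $i$, using $|w_i|\mu_i=1-\mu_i$. The right side is at least $2\zeta\cdot v-C|v|\sum_i\mu_i|v_i|$. Young's inequality and $\mu_i\le1$ give
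$$\sum_ie_i\mu_ia_i\,\partial_i(v_i^2)\ge c|v|^2-C\sum_i\mu_iv_i^2.\tag{11}$$

**Step 3: the energy estimate.** Take $\Phi$ from Lemma A.3, with Lipschitz constant $C_0$. For constants $\lambda,R>0$ to be chosen, set
$$\varphi(z)=\lambda R\,\Phi(z/R)-|z|.$$
The weight $e^\varphi$ decays exponentially. Almost everywhere,
$$|\partial_i\varphi|\le C_0\lambda+1,\qquad e_i\,\partial_i\varphi\ge\lambda-1\quad\text{if }|w_i|\le R.\tag{12}$$

Multiply (11) by $e^\varphi$, integrate, and integrate the $i$-th term by parts in $z_i$. Along a line in this direction, $w_i$ increases at unit speed. The factor $e_i\mu_i$ jumps upward by $2$ at $w_i=0$ and has derivative $-\mu_i^2$ elsewhere. The jump contributes $-2a_iv_i^2e^\varphi\le0$. Therefore
$$\int e_i\mu_ia_i\,\partial_i(v_i^2)\,e^\varphi\,dz\le\int\mu_i\,(C-a_ie_i\,\partial_i\varphi)\,v_i^2e^\varphi\,dz.$$
Together with (11), this yields
$$\sum_i\int\{c+\mu_i(a_ie_i\,\partial_i\varphi-C_1)\}\,v_i^2e^\varphi\,dz\le0,\tag{13}$$
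where $C_1$ does not depend on $\lambda$ or $R$.

First choose $\lambda$ so that $a_i(\lambda-1)\ge C_1$ everywhere. By (12), the expression in braces is then at least $c$ wherever $|w_i|\le R$. Next choose $R$ so large that
$$\frac{(\max_i\sup a_i)(C_0\lambda+1)+C_1}{1+R}\le\frac c2.$$
The expression in braces is then at least $c/2$ wherever $|w_i|>R$.

Inequality (13) now forces $v=0$. Hence $\tilde r=r$, and undoing the rescaling proves the theorem. ∎
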